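\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{times}

\newcommand{\SROIQ}{\mathcal{SROIQ}}
\newcommand{\SM}{\mathcal{SROIQM}^{\subseteq}}
\newcommand{\ALCM}{\mathcal{ALCM}}
\newcommand{\Kb}{\mathcal{K}}
\newcommand{\interp}{\mathcal{I}}
\newcommand{\rin}{\mathsf{in}}
\newcommand{\rhas}{\mathsf{has}}
\newcommand{\rsub}{\mathsf{sub}}
\newcommand{\rsup}{\mathsf{sup}}
\newcommand{\rdis}{\mathsf{dis}}
\newcommand{\Class}{\mathsf{Class}}
\newcommand{\Pow}{\mathsf{Pow}}
\newcommand{\Spec}{\mathsf{Spec}}
\newcommand{\ext}{\mathsf{ext}}
\newcommand{\tp}{\mathsf{tp}}
\newcommand{\rk}{\mathsf{rk}}
\newcommand{\lev}{\mathsf{lev}}
\newcommand{\early}{\mathsf{early}}
\newcommand{\late}{\mathsf{late}}
\newcommand{\true}{\mathsf{true}}
\newcommand{\false}{\mathsf{false}}
\newcommand{\inc}{\mathsf{inc}}
\newcommand{\eqm}{=_{\mathsf{m}}}
\newcommand{\cn}[1]{\mathit{#1}}

\title{Complexity of Meta-modelling with Instance, Subclass and Disjointness Roles}
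\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study the Description Logic $\SROIQ$ with the meta-modelling of Motz, Rohrer and Severi, in which classes are well-founded sets and each model has finitely many levels. We add three built-in roles that denote membership, inclusion and disjointness of arbitrary classes, named or not. When these roles occur only in existential restrictions, universal restrictions and assertions, consistency is decidable and Tower-complete. Under an intensional semantics, with neither extensionality nor well-foundedness, the same problem is decidable in elementary time. Under the set semantics it becomes undecidable if we allow either number restrictions on membership or subroles of inclusion.
\end{abstract}

\section{Introduction}

Our aim is to find out how much of the meta-modelling of OWL Full can be added to an expressive description logic when classes are treated as actual sets, and at what cost.

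Motz, Rohrer and Severi~\cite{MRS15} introduced axioms $a\eqm A$, which make an individual and a concept denote the same well-founded set. Mart\'inez, Rohrer and Severi~\cite{MaRS15} asked whether this raises the complexity of a logic. They showed that it does not for $\mathcal{ALC}$: the resulting logic $\ALCM$ is ExpTime-complete. These logics treat as classes only the finitely many sets named in the knowledge base. OWL Full offers much more, since \texttt{rdf:type}, \texttt{rdfs:subClassOf} and \texttt{owl:disjointWith} can be used as roles, and so one can quantify over unnamed classes. Motik~\cite{Motik07} proved that free use of the built-in vocabulary is undecidable already for $\mathcal{ALC}$. Kubincov\'a, K\v{l}uka and Homola~\cite{KKH16} recovered decidability for $\SROIQ$ with an instantiation role, under a HiLog-style semantics.

The subclass role is harder than instantiation. Its defining property is
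\[
\forall x\,\forall y\,\bigl(\rsub(x,y)\leftrightarrow\forall z\,(z\in x\rightarrow z\in y)\bigr),
\]
where $x$ and $y$ range over classes. From left to right this is a role chain axiom. From right to left it demands a separating element for \emph{every pair} of unrelated classes. Under the set semantics these elements can be scarce: number restrictions limit how many there are, and they may themselves be sets, which must be distinct and must be built first.

We write $\SM$ for $\SROIQ$ with meta-modelling axioms and the three built-in roles, where the latter occur only in existential restrictions, universal restrictions and assertions. We obtain the following results.
\begin{enumerate}
\item Consistency in $\SM$ is decidable under the set semantics of~\cite{MRS15,MaRS15}, and belongs to Tower (Theorem~\ref{thm:upper}).
\item It is Tower-hard, already for $\mathcal{ALCIF}$ with meta-modelling axioms, membership and inclusion (Theorem~\ref{thm:lower}). Together these give our main result: consistency in $\SM$ is Tower-complete.
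\item Under the intensional semantics, consistency in $\SM$ is decidable in elementary time (Theorem~\ref{thm:intensional}).
\item Number restrictions on membership give undecidability under both semantics (Theorem~\ref{thm:counting}). Subroles of inclusion give undecidability under the set semantics (Theorem~\ref{thm:subroles}).
\end{enumerate}
Thus, once classes can be compared inside the language, the decision to treat them as sets has a non-elementary price.

\section{Meta-modelling with the Class Vocabulary of OWL}

We write $\rin$, $\rsub$ and $\rdis$ for ``is an instance of'', ``is a subclass of'' and ``is disjoint from''. The inverses of the first two are $\rhas$ and $\rsup$. So $\exists\rsub.C$ holds of the classes included in some $C$, and $\exists\rsup.C$ holds of the classes that include some $C$.

\begin{example}
Suppose that every species is a subclass of a genus, that protection is inherited by subclasses, and that the class of raptors is protected:
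\[
\begin{array}{c}
\cn{Species}\sqsubseteq\exists\rsub.\cn{Genus}\qquad
\cn{Protected}\sqsubseteq\forall\rsup.\cn{Protected}\\
\cn{raptor}\eqm\cn{Raptor}\qquad \cn{Protected}(\cn{raptor}).
\end{array}
\]
Then $\cn{Species}\sqcap\forall\rhas.\cn{Raptor}\sqsubseteq\cn{Protected}$ follows. The inference applies to species that have no name, and it uses the right-to-left direction of the definition of $\rsub$.
\end{example}

\begin{example}\label{ex:infinite}
The axioms $A(a)$, $A\sqsubseteq\exists\rsub.B$, $B\sqsubseteq\exists\rsub.A$ and $A\sqcap B\sqsubseteq\bot$ force an infinite strictly increasing chain of sets. Adding $A\sqsubseteq\forall\rhas.\{b\}$ makes them inconsistent. An intensional semantics misses this, because it allows two different classes with the same instances.
\end{example}

The other two binary relations between classes in OWL are trivial under the set semantics. Equivalence of classes is equality. No two classes are complementary, since one of maximal rank among the two belongs to neither.

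\section{The Description Logic $\SROIQ$}

We use the standard syntax and semantics of $\SROIQ$~\cite{HKS06}. Its fragment $\mathcal{ALCIF}$ is $\mathcal{ALC}$ with inverse and functional roles. Aboxes may contain inequalities. We abbreviate $\neg C\sqcup D$ by $C\rightarrow D$.

Fix a finite set of concept names. A \emph{type} is a subset of it, and $T$ is the set of types. The type $\tp(x)$ of an element consists of the names that it satisfies. The \emph{spectrum} $\Spec(\Kb_0)\subseteq(\mathbb{N}\cup\{\omega\})^T$ of a $\SROIQ$ knowledge base $\Kb_0$ consists of the vectors $(n_t)_{t\in T}$ such that some countable model has exactly $n_t$ elements of each type $t$. A \emph{linear set} has the form $\{\vec n^{\,0}+\sum_i a_i\vec h^{\,i}\mid a_i\in\mathbb{N}\}$, where the \emph{base} $\vec n^{\,0}$ and the finitely many \emph{periods} $\vec h^{\,i}$ are vectors over $\mathbb{N}$.

The following known result is all that we need about $\SROIQ$.

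\begin{theorem}[Spectra]\label{thm:spectra}
From $\Kb_0$ and the fixed concept names one can compute in elementary time, for every $I\subseteq T$, finitely many linear subsets of $\mathbb{N}^{T\setminus I}$ with the following property. Their union consists of the restrictions to $T\setminus I$ of the vectors of $\Spec(\Kb_0)$ that are infinite exactly on $I$.
\end{theorem}

Indeed, Kazakov's exponential translation of $\SROIQ$ into two-variable logic with counting~\cite{Kazakov08} preserves domains and concept names. For that logic, the cardinality vectors of countable models are defined by an existential Presburger formula over $\mathbb{N}\cup\{\omega\}$, obtained by an elementary construction; see Benedikt, Kostylev and Tan~\cite[Lemmas 2, 3 and 6]{BKT20}, and also~\cite{PH05,KT15}. Existential Presburger formulas are converted into unions of linear sets in elementary time~\cite{CH16}.

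We write $E$ for a common bound on the entries of all these bases and periods and on the number of periods of each linear set. We put $\exp_0(n)=n$ and $\exp_{k+1}(n)=2^{\exp_k(n)}$. The class Tower consists of the problems decidable in time $\exp_{e(n)}(1)$ for an elementary function $e$. Hardness refers to elementary reductions~\cite{Schmitz16}.

\section{Membership Structures and Well-founded Sets}

As in~\cite{MaRS15}, let $S_0$ be a non-empty set of basic objects and let $S_{n+1}=S_n\cup\mathcal{P}(S_n)$. A \emph{set domain} is a non-empty subset $\Delta$ of some $S_n$. Its \emph{classes} are the elements of $\Delta$ that are sets included in $\Delta$.

\begin{definition}[Membership Structure]
A \emph{membership structure} is a non-empty set $\Delta$, some of whose elements are called \emph{classes}, with a relation $\in$ from elements to classes. For classes $x,y$, the expressions $x\subseteq y$ and $x\cap y$ refer to their sets of members. The structure is \emph{set-like} if distinct classes have distinct sets of members, and the lengths of the chains $z_0\in z_1\in\dots\in z_m$ are bounded.
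\end{definition}

In a set-like structure the \emph{rank} $\rk(x)$ is the largest $m$ for which such a chain ends in $x$. Note that $x\subseteq y$ implies $\rk(x)\leq\rk(y)$.

\begin{lemma}\label{lem:collapse}
Up to isomorphism, the set domains are exactly the set-like membership structures.
\end{lemma}
\begin{proof}
Set domains are clearly set-like. Conversely, map the non-classes injectively to basic objects, and map each class, by recursion on rank, to the set of images of its members. This map is injective by induction on rank. Its image lies in $S_{n+1}$, where $n$ is the largest rank. \qed
\end{proof}

\section{The Description Logic $\SM$}

\begin{definition}[Knowledge Base]
The \emph{built-in roles} are $\rin$, $\rhas$, $\rsub$, $\rsup$ and $\rdis$. A knowledge base in $\SM$ is defined as in $\SROIQ$, but may also contain concepts $\exists r.C$ and $\forall r.C$ and assertions $r(a,b)$ for built-in $r$, and meta-modelling axioms $a\eqm A$. Built-in roles occur nowhere else.
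\end{definition}

\begin{definition}[Model]
An \emph{intensional model} of a knowledge base is an interpretation over a membership structure that satisfies all its axioms, where
\begin{enumerate}
\item $\rin$ denotes $\in$, and $\rhas$ denotes its inverse;
\item $\rsub$, $\rsup$ and $\rdis$ denote the sets of pairs $(x,y)$ of classes with $x\subseteq y$, $x\supseteq y$ and $x\cap y=\emptyset$ respectively;
\item $a\eqm A$ means that $a^\interp$ is a class whose set of members is $A^\interp$.
\end{enumerate}
It is a \emph{model} if the structure is set-like. A knowledge base is \emph{consistent} if it has a model, and \emph{intensionally consistent} if it has an intensional model.
\end{definition}

By Lemma~\ref{lem:collapse}, without built-in roles this notion of consistency is that of~\cite{MRS15,MaRS15}. The number of levels is not fixed in advance. For each bound on the rank the semantics is first-order, and so is the intensional semantics. We may therefore assume that all models are countable.

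\paragraph{Normal form.}
Introduce a concept name $\Class\equiv\exists\rsub.\top$. Replace $a\eqm A$ by $\Class(a)$ and $A\equiv\exists\rin.\{a\}$, as in~\cite{GRV10,KKH16}. For built-in $r$, replace $r(a,b)$ by $(\exists r.\{b\})(a)$ and $\forall r.C$ by $\neg\exists r.\neg C$. After naming subconcepts, a knowledge base $\Kb$ consists of a $\SROIQ$ knowledge base $\Kb_0$ and of \emph{definitions}
\[
A\equiv\exists r.A'\qquad\mbox{($A,A'$ concept names, $r$ built-in).}
\]
Types are formed from the concept names of $\Kb$ and one further name, which we call \emph{spare}. A \emph{class type} is a type that contains $\Class$.

\section{Certificates for $\SM$}

An element of a model plays two parts: it belongs to classes, and it has members. Definitions connect these two parts only through the type of the element. We therefore represent them by separate objects, a point and a vertex, which are paired up at the end.

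\begin{definition}[Frame]
A \emph{frame} consists of \emph{points} and \emph{vertices}, each with a type. A vertex $v$ of a class type has a set $\ext(v)$ of points, its \emph{extension}. There is an $\rin$-edge from $p$ to $v$, and a $\rhas$-edge back, when $p\in\ext(v)$. The $\rsub$-, $\rsup$- and $\rdis$-edges join vertices of class types according to their extensions.

The frame is \emph{correct} if the following holds for each definition $A\equiv\exists r.A'$ and each $o$, where $o$ ranges over points if $r=\rin$ and over vertices otherwise: $A\in\tp(o)$ if and only if $o$ has an $r$-edge to some $o'$ with $A'\in\tp(o')$.
\end{definition}

To \emph{duplicate} a point is to add a point of the same type that lies in the same extensions. To duplicate a vertex is to add a vertex with the same type and extension. Both operations preserve correctness.

\begin{lemma}[Gluing]\label{lem:gluing}
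Suppose that a correct frame has $n_t$ points and $n_t$ vertices of each type $t$, with $(n_t)_t\in\Spec(\Kb_0)$. Identifying vertices with points along any type-preserving bijection gives the membership structure of an intensional model of $\Kb$.
\end{lemma}
\begin{proof}
Interpret concept names according to types. The definitions hold by correctness. Transport the remaining symbols, along a type-preserving bijection, from a model of $\Kb_0$ with the same cardinalities. \qed
\end{proof}

Example~\ref{ex:infinite} shows that a finite certificate must be able to describe infinite chains. Given a set $I$ of types, call a vertex $v$ of a class type \emph{rich} if $\tp(v)\in I$ and there are points $p\in\ext(v)$ and $p'\notin\ext(v)$, of one and the same type in $I$, such that every extension containing $p'$ contains $p$.

\begin{definition}[Certificate]
A \emph{certificate} for $\Kb$ consists of a finite correct frame, a set $I\subseteq T$, and a \emph{time} for each point and vertex, taken from a linear order. Each point of $\ext(v)$ must be strictly earlier than $v$, and the following must hold.
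\begin{description}
\item[(C1)] For $t\notin I$, the vertices and the points of type $t$ can be matched bijectively so that no vertex is later than its point.
\item[(C2)] For $t\in I$, there is a \emph{last point} of type $t$, no earlier than any vertex of type $t$. There is also a \emph{first vertex} of type $t$, no later than any point of type $t$, and it is rich if $t$ is a class type.
\item[(C3)] Distinct vertices with the same extension are rich.
\item[(C4)] The vector that is $\omega$ on $I$, and counts the vertices of each other type, belongs to $\Spec(\Kb_0)$.
\end{description}
Its \emph{size} is the number of its points and vertices.
\end{definition}

\section{Correctness of the Certificates}

Put $\theta_0=\max(|T|,E,100)$ and $\theta_{i+1}=\exp_4(2\theta_i^2)$.

\begin{theorem}[Correctness]\label{thm:correct}
A knowledge base $\Kb$ in normal form is consistent if and only if it has a certificate of size at most $\theta_{|T|+1}$.
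\end{theorem}

The two directions are Theorems~\ref{thm:sound} and~\ref{thm:complete}. The second is the difficult one, and its idea is as follows. We keep a finite part $B$ of a model and replace all other elements, in their capacity as members, by \emph{code points}. Each code point then needs a vertex of its own, which must be available early enough. To find these vertices we enlarge $B$ until the model either becomes wide or repeats itself. This is not circular, because the bound on the number of code points does not depend on $B$.

\subsection{Soundness}

\begin{theorem}[Soundness]\label{thm:sound}
If $\Kb$ has a certificate, then it is consistent.
\end{theorem}
\begin{proof}
For each set $e$ that is the extension of a rich vertex, choose $p_e\in e$ and $p'_e\notin e$ as in the definition of richness. Add points $(e,i)$ for $i\in\mathbb{Z}$, with the type and time of $p_e$. Replace each rich vertex $v$ by copies $(v,j)$ for $j\in J_v$, where the sets $J_v\subseteq\mathbb{Z}$ are pairwise disjoint and unbounded in both directions. Any other vertex is its own only copy. A copy of $w$ keeps the type, the time and the points of $w$, and receives $(e,i)$ if
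\[
p'_e\in\ext(w),\quad\mbox{or}\quad e\subsetneq\ext(w),\quad\mbox{or}\quad
e=\ext(w)\mbox{ and the copy is $(w,j)$ with }i<j.
\]

The point $(e,i)$ lies in all copies of vertices containing $p'_e$, and only in copies of vertices containing $p_e$. Hence the definitions for $\rin$ and $\rhas$ still hold, and two copies are disjoint exactly when their originals are. An inclusion between copies implies the inclusion between the originals. Conversely, if $\ext(v)\subsetneq\ext(w)$, then each copy of $v$ is included in each copy of $w$. If $v,w$ are rich and $\ext(v)=\ext(w)$, then $(v,j)$ is properly included in $(w,j')$ whenever $j<j'$. By (C3) and the choice of the $J_v$, the new frame is correct and its extensions are pairwise distinct.

For $t\in I$, duplicate the last point $\omega$ times. If $t$ is not a class type, do the same with the first vertex. There are now infinitely many last points and first vertices of type $t$. Choose an infinite set $P'$ of the former and an infinite set $V'$ of the latter, leaving out infinitely many of each. Match $V'$ with the points of type $t$ outside $P'$, and match the other vertices of type $t$ with $P'$. For $t\notin I$, use (C1).

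By (C4) and Lemma~\ref{lem:gluing} we obtain an intensional model. No vertex is later than its point, so $z\in x$ implies that the vertex of $z$ is strictly earlier than the vertex of $x$. Only finitely many times occur. Hence the model is set-like. \qed
\end{proof}

\subsection{Coding Classes}\label{sec:coding}

This subsection applies to any intensional model. Fix finite sets $K\subseteq B\subseteq\Delta$ and a partition of $\Delta\setminus B$ into finitely many \emph{kinds}. We assume that elements of one kind have the same type and belong to the same classes of $K$. A kind $\kappa$ is \emph{fixed} in a class $x$ if $\kappa\subseteq k\subseteq x$ for some class $k\in K$. It is \emph{loose} in $x$ if it meets $x$ and is not fixed in $x$. Classes in $K$ have no loose kinds.

A \emph{test} is a property of classes that is inherited by larger classes. Fix a finite set $\Phi$ of tests containing $\true$, $\false$ and, for every type $t$, the test $\inc_t$: ``includes a class of type $t$''. Take six \emph{layers}, grouped into three \emph{blocks} $\{b,\bar b\}$.

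\begin{definition}[Code]
A \emph{code point} is a pair $(\kappa,(\varphi_b)_b)$, consisting of a kind and a test $\varphi_b\in\Phi$ for each layer, such that
\begin{enumerate}
\item some $\varphi_b$ is $\true$;
\item for every $b$, no class passing $\varphi_b$ is disjoint from a class passing $\varphi_{\bar b}$.
\end{enumerate}
Its type is that of $\kappa$. The \emph{code} $[x,b]$ of a class $x$ in layer $b$ consists of $x\cap B$ and of the code points $(\kappa,(\varphi_{b'})_{b'})$ such that $\kappa$ is fixed in $x$, or $\kappa$ is loose in $x$ and $x$ passes $\varphi_b$.
\end{definition}

We write $\kappa\langle b{:}\varphi,\ldots\rangle$ for the code point with the displayed tests and with $\false$ in all other layers.

\begin{lemma}\label{lem:code}
Let $x,y$ be classes, of types $t,u$ respectively.
\begin{enumerate}
\item If $x\subseteq y$, then $[x,b]\subseteq[y,b]$. If $x\cap y=\emptyset$, then $[x,b]\cap[y,\bar b]=\emptyset$.
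\item The same types occur in $x$ and in $[x,b]$. If $\kappa$ meets $x$, then each code point of kind $\kappa$ lies in some code of $x$.
\item If $[x,b]\subseteq[y,b']$, then $y$ includes a class of type $t$.
\item If $[x,b]\cap[y,b']=\emptyset$, then there are disjoint classes of types $t$ and $u$.
\item If $x$ has no loose kind, then $[x,b]$ does not depend on $b$. Suppose $[x,b]=[y,b']$. If $x$ has no loose kind, then $x$ and $y$ have the same members. Otherwise they pass the same tests of $\Phi$.
\item If $x\in K$ and $[x,b]\subseteq[y,b']$, then $x\subseteq y$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $c$ be a layer outside the blocks of $b$ and $b'$.

1. The first claim holds because tests are inherited upwards. For the second, the kind of a common code point would meet both $x$ and $y$, and so be fixed in neither. Then $x$ passes $\varphi_b$ and $y$ passes $\varphi_{\bar b}$, which is excluded.

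2. The kind of any code point in $[x,b]$ meets $x$. If $\kappa$ meets $x$, then $[x,b]$ contains all code points of kind $\kappa$ with $\varphi_b=\true$.

3. Suppose that $y$ fails $\inc_t$, and take $z\in x\setminus y$. If $z\in B$, then $z\in[x,b]\setminus[y,b']$. Otherwise the kind $\kappa$ of $z$ is not fixed in $y$, and $\kappa\langle b{:}\inc_t,c{:}\true\rangle\in[x,b]\setminus[y,b']$.

4. Suppose that there are no such classes, and take $z\in x\cap y$. If $z\in B$, it lies in both codes. Otherwise let $\kappa$ be its kind. If $b=b'$, both codes contain $\kappa\langle b{:}\true\rangle$. If $b\neq b'$, both contain $\kappa\langle b{:}\inc_t,b'{:}\inc_u,c{:}\true\rangle$. By our supposition this is a code point even when $b'=\bar b$.

5. The point $\kappa\langle d{:}\true\rangle$ lies in $[x,b]$ for all layers $d$ if $\kappa$ is fixed in $x$, for $d=b$ alone if it is loose, and for no $d$ otherwise. So the code determines $x\cap B$, the fixed kinds and the loose kinds. Without loose kinds, the members of $x$ are those of $x\cap B$ and of the fixed kinds. If $\kappa$ is loose, the code determines $b$, and it contains $\kappa\langle b{:}\varphi,c{:}\true\rangle$ exactly when $x$ passes $\varphi$.

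6. Every kind that meets $x$ is fixed in $x$. By the first sentence of the previous paragraph it is then fixed in $y$. Also $x\cap B\subseteq y$. \qed
\end{proof}

A set $\mathcal{U}$ of classes is \emph{sufficient} if every class both includes a class of $\mathcal{U}$ of its own type and is included in one.

\begin{lemma}[Correctness of the Coding]\label{lem:frame}
Let $\mathcal{U}$ be sufficient. Consider a frame whose points are the elements of $B$ and the code points, and whose vertices have types that occur in the model. Suppose that the pairs $(\tp(v),\ext(v))$ of its vertices of class types are exactly the pairs $(\tp(x),[x,b])$ with $x\in\mathcal{U}$ and $b$ a layer. Then the frame is correct.
\end{lemma}
\begin{proof}
By items 2--4 of Lemma~\ref{lem:code}, the types at the ends of an $r$-edge of the frame also occur at the ends of an $r$-edge of the model. This gives the ``if'' half of correctness.

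For the other half, let $o$ come from the element $x$; for a code point, $x$ is any element of its kind. If $A\in\tp(o)$, then $x$ has an $r$-neighbour $y$ in $A'$. For $r=\rhas$, apply item 2. Otherwise replace $y$ by a class of $\mathcal{U}$ of the same type, a larger one for $\rin$ and $\rsub$, and a smaller one for $\rsup$ and $\rdis$. It is still an $r$-neighbour of $x$. By items 1 and 2 and the definition of codes, one of its codes is an $r$-neighbour of $o$. \qed
\end{proof}

\subsection{Completeness}

Fix a countable model of $\Kb$. We first reinterpret the spare name, starting from the empty concept. For each infinite type there is a least rank at which it has infinitely many elements. We put its elements of that rank or above into the spare concept. Afterwards, \emph{every infinite type has infinitely many elements at its least rank}. Let $I$ be the set of infinite types.

There is $i\leq|T|$ such that no type has its cardinality in $(\theta_i,\theta_{i+1}]$. Put
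\[
\theta=\theta_i,\qquad \mu=2^{2\theta^2},\qquad L=2^{\mu^4}.
\]
A type is \emph{small} if it has at most $\theta$ elements. The other finite types are \emph{large}, and have more than $\theta_{i+1}=\exp_3(\mu)$ elements. Let $K$ be the set of elements of small types, so that $|K|\leq\theta^2$.

\begin{lemma}[Target Cardinalities]\label{lem:target}
Some $(n'_t)_t\in\Spec(\Kb_0)$ agrees with the model on small and infinite types, and satisfies $2L\leq n'_t\leq 2^{\mu^5}-\mu^5-2$ for all large $t$.
\end{lemma}
\begin{proof}
Write the finite cardinalities of the model as $\vec n^{\,0}+\sum_j a_j\vec h^{\,j}$, using Theorem~\ref{thm:spectra}. Keep the coefficients of the periods that are non-zero on some small type. Their sum is at most $|K|$. Change the other coefficients to $2L$. A large type has more than $E(1+|K|)$ elements, so one of the latter periods is positive on it. Hence $2L\leq n'_t\leq E(1+|K|)+2LE^2$. \qed
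\end{proof}

A member of a class $x$ is \emph{loose} if it belongs to no class $k\in K$ with $k\subseteq x$. We now assign to each element a grade from $0$ to $3$. A higher grade will allow us to produce more vertices of its type.

\begin{definition}[Grade]\label{def:grade}
Elements of $K$ have grade $0$. For $x\notin K$ we proceed by recursion on rank. We say that $x$ \emph{closes a loop} if there is a chain $z_0\in z_1\in\dots\in z_m=x$, with $m\geq1$, such that $z_0,\dots,z_{m-1}$ have grade $0$, $\tp(z_0)=\tp(x)$, and no element of $K$ has its rank in $[\rk(z_0),\rk(x)]$. Use the first case that applies.
\begin{enumerate}
\item If $x$ is not a class, has an infinite type, or closes a loop, then its grade is $3$.
\item If $x$ has a loose member of positive grade, and $j$ is the largest grade of a loose member, then the grade of $x$ is $\min(3,j+1)$.
\item Otherwise, $x$ has grade $1$ if at least $\mu^2$ classes with its type and rank fall under this case, and grade $0$ if not.
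\end{enumerate}
Let $B$ be the set of elements of grade $0$.
\end{definition}

\begin{lemma}\label{lem:grades}
We have $|K|+|B|+\mu\leq\mu^3$, and every large type has an element of grade~$3$.
\end{lemma}
\begin{proof}
Let $x\in B\setminus K$, and let $\rho\leq\rk(x)$ be the largest number that is $0$ or the rank of an element of $K$. If $\rho<\rk(x)$, then $x$ has a member of rank $\rk(x)-1$. This member is loose, since a class containing it and included in $x$ has rank $\rk(x)$. So it belongs to $B$. Repeating the argument gives a membership chain in $B\setminus K$ with ranks $\rho+1,\dots,\rk(x)$. None of its elements closes a loop, so their types are distinct and $\rk(x)\leq\rho+|T|$.

Thus at most $(\theta^2+1)(\theta+1)$ ranks occur in $B\setminus K$. Each contributes fewer than $\mu^2$ elements of each type, which gives the first claim.

A class is determined by its loose members and the classes of $K$ that it includes. Hence at most $2^{\mu^3}$ elements have grade $1$, and at most $2^{\mu^3+2^{\mu^3}}$ have grade $2$. Altogether fewer than $\exp_3(\mu)$ elements have grade below $3$. \qed
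\end{proof}

For each large class type $t$ and each grade $j\in\{2,3\}$ that occurs in it, choose an element $g_{t,j}$ of least rank with that type and grade. These are the \emph{generators}. We apply Section~\ref{sec:coding} with the following choices.

Two elements outside $B$ have the same kind if they agree on their type, their grade, the classes of $K$ containing them, and whether their rank is the largest in their type. Note that a member of $x$ outside $B$ is loose exactly when its kind is loose in $x$. Besides the required tests, $\Phi$ contains
\begin{itemize}
\item for each type $t$: ``properly includes a class of type $t$'', ``is included in no class of type $t$'' and ``is properly included in no class of type $t$'';
\item for each generator $g$: ``includes $g$'' and ``is not included in $g$''.
\end{itemize}
There are at most $6\theta\,2^{\theta^2}$ kinds and $12\theta$ tests. So there are at most $6\theta\,2^{\theta^2}(12\theta)^6\leq\mu$ code points.

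Let $\mathcal{U}$ consist of (a) the classes without loose kinds, (b) the generators, (c) the classes that are maximal or minimal under inclusion within their type, and (d) the classes of infinite type that have a loose kind of infinite type.

The frame $\mathbb{F}_1$ has as points the elements of $B$ and the code points. It has one vertex for each distinct pair $(\tp(x),[x,b])$ with $x\in\mathcal{U}$, one for each non-class in $K$, and one for each non-class type that is not small. The \emph{level} $\lev$ of a point of $B$ is its rank, and that of a code point is the least rank in its kind. The level of a vertex is the least rank of a class of $\mathcal{U}$ from which it arises, or $0$ for a non-class type. Clearly $p\in\ext(v)$ implies $\lev(p)<\lev(v)$. Every type $t$ that is not small has a \emph{top point} $q_t$, whose level is the largest rank in $t$.

\begin{lemma}\label{lem:F1}
The frame $\mathbb{F}_1$ is correct and satisfies (C3). Every infinite class type has a rich vertex whose level is the least rank in that type. A vertex that arises from a class in (a) or (b) arises from no other class.
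\end{lemma}
\begin{proof}
A class without a loose kind of infinite type is determined by its members of finite types and the classes of $K$ that it includes. So there are finitely many such classes. If no maximal class of type $\tp(x)$ includes $x$, then infinitely many classes of that type include $x$, and one of them is in (d). The same argument works downwards. Hence $\mathcal{U}$ is sufficient, and Lemma~\ref{lem:frame} applies. It also follows that each infinite class type has a class in (d) at its least rank.

Vertices arising from (d) are rich. Indeed, let $\kappa$ be a loose kind of $x$ of infinite type, and let $c$ lie outside the block of $b$. For the code $[x,b]$, take $p=\kappa\langle b{:}\true,c{:}\true\rangle$ and $p'=\kappa\langle c{:}\true\rangle$.

Now let $[x,b]=[y,b']$, and apply Lemma~\ref{lem:code}(5). If $x$ is in (a), then $x=y$. Otherwise $x$ and $y$ pass the same tests. If $x$ is a generator, its two tests give $x=y$. If $x$ is maximal in its type $t$, then $y$ is included in a class of type $t$ and properly included in none, so $y$ has type $t$. The minimal case is symmetric. Distinct vertices with equal extensions have different types, so both arise from (d). \qed
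\end{proof}

\begin{theorem}[Completeness]\label{thm:complete}
If $\Kb$ is consistent, then it has a certificate of size at most $\theta_{|T|+1}$.
\end{theorem}
\begin{proof}
We turn $\mathbb{F}_1$ into a certificate $\mathbb{F}_2$ with the cardinalities of Lemma~\ref{lem:target}.

\smallskip\noindent\emph{Points.}
We keep the points of $\mathbb{F}_1$, which we call \emph{old}, and add \emph{clones} of them. A clone has the type of its original. For each generator $g$, fix a layer $b$ and let $v_g$ be the vertex of $[g,b]$. Let $d=\mu$ if $g$ has grade $2$, and $d=\mu^5$ if it has grade $3$.
\begin{itemize}
\item Suppose that $g$ closes no loop. Then it has a loose kind $\kappa$, of grade $1$ if $g$ has grade $2$, and of grade at least $2$ if $g$ has grade $3$. Add a set $F_g$ of $d$ \emph{fuel} clones of $\kappa\langle b{:}\true\rangle$.
\item Suppose that $g$ closes a loop $z_0\in\dots\in z_m=g$. Add \emph{loop} clones $e_0,\dots,e_{dm-1}$, where $e_j$ is a clone of $z_{j\bmod m}$. Let $F_g$ consist of the $d$ clones of $z_{m-1}$ among them.
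\end{itemize}
For each type $t$ that is not small, add a positive number of \emph{padding} clones of $q_t$. This number is $1$ for infinite types, and is chosen below for large types.

\smallskip\noindent\emph{Vertices.}
For a vertex $v$ of a class type, let $v^+$ consist of $\ext(v)$ and all clones of its points. Let
\[
v^-=\ext(v)\cup\bigcup\{k^+\mid k\mbox{ is a vertex of a small class type and }\ext(k)\subseteq\ext(v)\}.
\]
Replace $v$ by \emph{copies} of the same type, which we identify with their extensions. These are $v^-$ and $v^+$ (a single copy if they are equal), and in addition:
\begin{itemize}
\item for each loop clone $e_j$, the copy $X_j=w^-\cup\{e_j\}$ of $w$, where $w$ is the vertex of $z_{(j\bmod m)+1}$ and the vertex of $z_m$ is taken to be $v_g$;
\item for each generator $g$, some \emph{stock} copies $v_g^-\cup Y$ of $v_g$, with $Y\subsetneq F_g$ and $|Y|\geq2$.
\end{itemize}
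By Lemma~\ref{lem:code}(6), and by looseness or the rank condition on loops, $e_j\notin w^-$ and $F_g\cap v_g^-=\emptyset$. So all these copies are distinct, and up to $2^d-d-2$ stock copies are available for $g$. A vertex of a small type has just one copy.

Every copy of $v$ lies between $v^-$ and $v^+$, and its old points are exactly $\ext(v)$. Hence every edge of $\mathbb{F}_2$ projects to an edge of $\mathbb{F}_1$. Conversely, if $\ext(v)\subseteq\ext(w)$, then every copy of $v$ is included in $w^+$, and every copy of $w$ includes $v^-$. Disjoint vertices have disjoint copies, and every clone of a point of $\ext(v)$ lies in $v^+$. So $\mathbb{F}_2$ is correct. Copies of rich vertices are rich, with the same old points as witnesses. Therefore (C3) holds.

\smallskip\noindent\emph{Cardinalities.}
Give each generator of grade $2$ exactly $\mu^6$ stock copies. Whether $v^-=v^+$ does not depend on the positive numbers of padding clones. By Lemma~\ref{lem:grades}, $\mathbb{F}_1$ has at most $\mu^3$ points, and $m\leq\mu^3$ for each loop. So, apart from padding clones and the stock of generators of grade $3$, there are fewer than $L$ points and vertices.

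For a large class type $t$, choose the stock of $g_{t,3}$ so that there are exactly $n'_t$ vertices of type $t$. Lemma~\ref{lem:target} allows this, and the stock has at least $L\geq\mu^6$ copies. For a large non-class type, duplicate its vertex until there are $n'_t$. In both cases choose the padding so that there are $n'_t$ points. This gives (C4), and the size is below $\exp_3(\mu)\leq\theta_{|T|+1}$.

\smallskip\noindent\emph{Times.}
The \emph{epoch} $\varepsilon(s)$ of a real number $s\geq0$ is the number of elements of $K$ of rank at most $s$. Put $\early(s)=(\varepsilon(s),0,s)$ and $\late(s)=(\varepsilon(s),1,s)$, and order triples lexicographically. Vertices of non-class types have time $\early(0)$. The other times are as follows, where $g$ is the generator concerned.
\[
\begin{array}{l@{\quad}l@{\qquad}l@{\quad}l}
\mbox{old $p$, fuel clone of $p$}&\early(\lev(p)+\frac12)&v^-&\early(\lev(v))\\[2pt]
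e_j&\early(\rk(g)+\frac{j}{4dm})&X_j&\early(\rk(g)+\frac{j+1}{4dm})\\[2pt]
\mbox{padding clone of $q_t$}&\late(\lev(q_t))&\mbox{stock}&\early(\rk(g)+\frac12)\\[2pt]
&&v^+\neq v^-&\late(\lev(v))
\end{array}
\]
Every clone lies in the epoch of its original. For loop clones this is the rank condition on loops.

We check that each copy is later than its points. For old points this follows from the levels. A clone in $v^-$ has its original $p$ in the code of some $k\in K$, and $\lev(p)<\rk(k)\leq\lev(v)$ by Lemma~\ref{lem:code}(6). So it lies in a strictly earlier epoch. The further points of $X_j$ and of stock copies are earlier by the table. Finally, a point of $v^+$ is in an earlier epoch, or is early in the same epoch, or is late in the same epoch at a lower level.

\smallskip\noindent\emph{Matching.}
No vertex of type $t$ is later than a padding clone of $q_t$. For $X_j$ this holds because it is early and lies in the epoch of the vertex that it copies. Together with Lemma~\ref{lem:F1} this gives (C2), where for a class type the first vertex is $v^-$ for a rich $v$ of least level.

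It remains to prove (C1). For a small type, match each element of $K$ with its own vertex. For a large non-class type any bijection works. For a large class type $t$, assign vertices to the points other than padding clones as follows. Code points and their fuel clones have the grade of their kind.
\begin{enumerate}
\item A point $z\in B$ receives $v^-$, where $v$ is the vertex of $z$.
\item There are at most $\mu+\theta\mu\leq\mu^2$ code points and fuel clones of grade $1$. If there are any, then $t$ has at least $\mu^2$ classes of grade $1$ at the least rank where that grade occurs in $t$. Use the copies $v^-$ of their vertices.
\item For $j\in\{2,3\}$ there are at most $\mu+\theta\mu^5\leq\mu^6$ code points and fuel clones of grade $j$. Their originals have level at least $\rk(g_{t,j})$. Use the stock of $g_{t,j}$.
\item In the loop of a generator $g$, the clone $e_0$ receives $v_g^-$, and $e_{j+1}$ receives $X_j$. The types agree because $\tp(z_0)=\tp(z_m)$.
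\end{enumerate}
By the last claim of Lemma~\ref{lem:F1}, no vertex is used twice. By the table, no vertex is later than its point. The remaining vertices are as many as the padding clones, and can be matched with them arbitrarily. \qed
\end{proof}

\section{Decision Procedures for $\SM$}

\begin{theorem}\label{thm:upper}
Consistency of a knowledge base in $\SM$ is in Tower.
\end{theorem}
\begin{proof}
Compute the normal form and the linear sets of Theorem~\ref{thm:spectra}. Then search exhaustively for a certificate of size at most $\theta_{|T|+1}$. This is correct by Theorem~\ref{thm:correct}, and takes time elementary in $\theta_{|T|+1}$ and the input size. Since $|T|$ and $E$ are elementary in the input size, $\theta_{|T|+1}$ is bounded by a tower of elementary height. \qed
\end{proof}

\begin{theorem}\label{thm:intensional}
Intensional consistency of a knowledge base in $\SM$ is decidable in elementary time.
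\end{theorem}
\begin{proof}
Choose $I\subseteq T$, one of its linear sets with base $\vec n^{\,0}$, and some of the periods of that set. Call $t\notin I$ \emph{bounded} if all chosen periods vanish on $t$. A finite correct frame \emph{fits} this choice if it has exactly $n^0_t$ points and $n^0_t$ vertices of each bounded type, and at least one point and one vertex of each other type.

If a frame fits, add a large multiple of all chosen periods to $\vec n^{\,0}$. Duplicate points and vertices until these cardinalities are reached, with $\omega$ on $I$. Lemma~\ref{lem:gluing} gives an intensional model.

Conversely, given an intensional model, express its cardinalities by Theorem~\ref{thm:spectra} and choose the periods with positive coefficient. Let $K=B$ consist of the at most $|T|E$ elements of bounded types. Use the coarsest admissible kinds and only the required tests, and let $\mathcal{U}$ contain all classes. Take one vertex for each element of $K$, one for each pair $(\tp(x),[x,b])$ with $x\notin K$, and one for each remaining non-class type of the model. By Lemmas~\ref{lem:code}(5) and~\ref{lem:frame}, this frame fits. Its size is elementary, so exhaustive search suffices. \qed
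\end{proof}

\section{A Matching Lower Bound}

We use two abbreviations. The concept $\Pow(C)$ is $\Class\sqcap\forall\rhas.C$. By extensionality it has at most $2^{|C|}$ elements, but it need not contain all subsets of $C$. The statement $|C|\leq|D|$ stands for $C\sqsubseteq\exists R.D$ together with functionality of $R^-$, for a fresh role $R$. We write $|C|\leq1$ for $|C|\leq|\Pow(\bot)|$, and we identify concepts with their interpretations.

The main step is to force that \emph{all} subsets of a large set are present. We describe a \emph{stage}, which is a group of axioms of constant size over fresh names. It takes concepts $U,W$ with $|U|=n\geq1$ finite and $|W|=64^n$. It produces concepts $U',W'$ with $|U'|=N=2^n$ and $|W'|=64^N$.

We also describe an \emph{intended} interpretation of each group of axioms. Its domain is $S_0\cup\mathcal{P}(S_0)$ for a sufficiently large finite $S_0$. In it, the concepts $Y^j_i$ and $Z^s_\gamma$ of all stages are pairwise disjoint sets of basic objects.

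\paragraph{Addresses.}
Take pairwise disjoint concepts $Y_i^j$, for $i\in\{1,2,3\}$ and $j\in\{0,1\}$, with $|Y_i^j|=|U|$. Let $Y_i=Y_i^0\sqcup Y_i^1$ and $Y=Y_1\sqcup Y_2\sqcup Y_3$. The axiom $|W|\leq|\Pow(Y)|$ forces all $2^{6n}$ subsets of $Y$ into the domain. Put $\cn{Tiny}=\cn{Sing}\sqcup\Pow(\bot)$ and $\cn{Free}_i=\forall\rsup.\neg\cn{Pair}_i$, and add
\[
\begin{array}{l}
\cn{Sing}\sqsubseteq\forall\rsup.\cn{Tiny},\qquad Y\sqsubseteq\exists\rin.\cn{Sing},\qquad|\cn{Sing}|\leq|Y|,\\[2pt]
\cn{Pair}_i\sqsubseteq\Pow(Y_i)\sqcap\forall\rsup.\bigl((\Pow(Y_i^0)\sqcup\Pow(Y_i^1))\rightarrow\cn{Tiny}\bigr),\\[2pt]
Y_i\sqsubseteq\exists\rin.\cn{Pair}_i,\qquad|\cn{Pair}_i|\leq|U|,\\[2pt]
A_i\sqsubseteq\Pow(Y_i)\sqcap\cn{Free}_i\sqsubseteq\exists\rsub.A_i,\qquad|A_i|\leq|\Pow(Y_i^0)|.
\end{array}
\]
The concept $\cn{Sing}$ contains all singletons of $Y$, and by cardinality nothing else. The at most $n$ sets of $\cn{Pair}_i$ cover $Y_i$, and each has at most one element in each half. So they form a perfect matching. Each of its $N$ transversals is a maximal element of $\Pow(Y_i)\sqcap\cn{Free}_i$, and hence $A_i$ consists exactly of these transversals. We call them \emph{$i$-addresses}. Conversely, singletons, matchings and transversals satisfy the axioms.

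The concept $\cn{Ad}_i=\cn{Free}_i\sqcap\exists\rsup.A_i$ holds of a class $x$ exactly when $x\cap Y_i$ is an $i$-address. Comparable classes in $\cn{Ad}_i$ have the same $i$-address.

Let $A_{ij}=\Pow(Y_i\sqcup Y_j)\sqcap\cn{Ad}_i\sqcap\cn{Ad}_j$, and define $A_{123}$ likewise. These concepts have exactly one element for each pair or triple of addresses. A concept $R\sqsubseteq A_{ij}$ is thus a binary relation on addresses, and a triple satisfies $\exists\rsup.R$ exactly when its components $i,j$ are related. The same holds for unary relations. So any Boolean condition on such relations, universally quantified over $a\in A_1$, $b\in A_2$ and $c\in A_3$, is expressed by an axiom $A_{123}\sqsubseteq C$. The axiom $A_i\sqsubseteq\exists\rsub.R$ makes $R$ total on $A_i$. Totality on both sides and $|R|\leq|A_1|$ make it a bijection.

\paragraph{Numbering.}
Take bijections $D,S\subseteq A_1\times A_2$, a set $O\subseteq A_1$ with $|O|\leq1$, and relations $M,P\subseteq A_1\times A_3$ and $Q\subseteq A_2\times A_3$, with $M$ total on $A_1$. Require
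\[
\begin{array}{c}
M(a,c)\rightarrow\neg P(a,c),\qquad
(M(a,c)\vee P(a,c))\wedge S(a,b)\rightarrow Q(b,c),\\[2pt]
Q(b,c)\wedge D(a,b)\wedge\neg O(a)\rightarrow P(a,c).
\end{array}
\]
Suppose that a cycle of the permutation $D^{-1}\circ S$ avoids $O$. Take $a$ on it and $c$ with $M(a,c)$. Going round the cycle gives $P(a,c)$, a contradiction. So there is a single cycle. We can therefore number $A_1$ and $A_2$ by $0,\dots,N-1$ so that $O=\{0\}$, $D$ is equality, and $S(a,b)$ means $b=a+1\bmod N$. In the intended interpretation $M$ is equality, $P(a,c)$ means $a>c$, and $Q(b,c)$ means $b>c$ or $b=0$.

\paragraph{Tapes.}
Let $\Gamma$ be an alphabet of $64$ letters. For $s\in\{1,2\}$ and $\gamma\in\Gamma$, take concepts $Z^s_\gamma$, disjoint from each other and from $Y$, with $|Z^s_\gamma|\leq|A_1|$. Let $Z^s=\bigsqcup_\gamma Z^s_\gamma$. For $j\in\{0,1\}$, let $R_{js}$ be $S$ if $(j,s)=(1,2)$, and $D$ otherwise. Add
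\[
\begin{array}{l}
H_j\sqsubseteq\cn{Ad}_1,\qquad A_1\sqsubseteq\exists\rsub.H_j,\qquad|H_j|\leq|A_1|,\\[2pt]
G^s\sqsubseteq\cn{Ad}_2,\qquad A_2\sqsubseteq\exists\rsub.G^s,\qquad|G^s|\leq|A_1|,\\[2pt]
A_{12}\sqcap\neg R_{js}\sqsubseteq\exists\rsub.(\cn{Ad}_1\sqcap\cn{Ad}_2\sqcap\exists\rsup.H_j\sqcap\exists\rsub.G^s),\\[2pt]
Z^s\sqsubseteq\exists\rin.H_j,\qquad o^s_\gamma\eqm Z^s_\gamma,\qquad(\forall\rsub.\neg G^s)(o^s_\gamma).
\end{array}
\]
By the first two lines, $H_j$ has exactly one class $h_j(a)$ with $1$-address $a$, and $G^s$ has exactly one class $g^s(b)$ with $2$-address $b$.

\begin{lemma}\label{lem:tape}
Each $Z^s_\gamma$ consists of $N$ distinct elements $z^s_{b,\gamma}$, for $0\leq b<N$. We have $z^s_{b,\gamma}\in h_j(a)$ if and only if $R_{js}(a,b)$, and $z^s_{b,\gamma}\in g^s(b')$ if and only if $b\neq b'$.
\end{lemma}
\begin{proof}
By the third line, $h_j(a)\subseteq g^s(b)$ unless $R_{js}(a,b)$. By the fourth, we can choose $z^s_{b,\gamma}\in Z^s_\gamma\setminus g^s(b)$, and it belongs to some $h_j(a)$. This is possible only for the unique $a$ with $R_{js}(a,b)$. So the $N$ chosen elements are distinct, and they exhaust $Z^s_\gamma$. For $b'\neq b$ we have $z^s_{b,\gamma}\in h_0(b)\subseteq g^s(b')$. \qed
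\end{proof}

In the intended interpretation, $h_j(a)$ consists of the address $a$ and the elements given by the lemma. The set $g^s(b)$ is the union of $Y_1$, the address $b$, $Z^1$ and $Z^2$, without the elements $z^s_{b,\gamma}$. The third line is witnessed by the union of $h_j(a)$ and the address $b$.

\paragraph{Words.}
We read $z^s_{b,\gamma}\in x$ as ``$x$ has the letter $\gamma$ at position $b$ of tape $s$''. The last axioms run a shift register. For all letters $\gamma\neq\delta$ and a fresh individual $w$, add
\[
\begin{array}{l}
\cn{Word}^1(w),\qquad\cn{Word}^s\sqsubseteq\Pow(Z^s)\sqcap\forall\rsub.\neg G^s,\\[2pt]
H_0\sqsubseteq\exists\rsup.(\cn{Bad}_0\sqcap\Pow(Z^1_\gamma\sqcup Z^2_\delta)),\\[2pt]
H_1\sqcap\forall\rsup.\neg O\sqsubseteq\exists\rsup.(\cn{Bad}_1\sqcap\Pow(Z^1_\gamma\sqcup Z^2_\delta)),\\[2pt]
H_0\sqcap\forall\rsup.\neg O\sqsubseteq\forall\rhas.\neg\cn{First},\\[2pt]
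\cn{Word}^1\sqsubseteq\exists\rsub.(\forall\rsup.\neg\cn{Bad}_0\sqcap\exists\rsup.\cn{Word}^2),\\[2pt]
\cn{Word}^2\sqsubseteq\exists\rsub.\bigl(\forall\rsup.\neg\cn{Bad}_1\sqcap\exists\rsup.(\cn{Word}^1\sqcap\exists\rhas.(\cn{First}\sqcap Z^1_\gamma))\bigr).
\end{array}
\]

\begin{lemma}\label{lem:words}
In every model of a stage with $|U|=n$ and $|W|=64^n$, we have $|\cn{Word}^1|=64^N$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:tape} and the first line, each class in $\cn{Word}^s$ has at least one letter at every position. By the second line, for all $a$ and $\gamma\neq\delta$, some subset of $\{z^1_{a,\gamma},z^2_{a,\delta}\}$ is in $\cn{Bad}_0$.

For $x\in\cn{Word}^1$, the fifth line gives $x'\in\cn{Word}^2$ such that $x\cup x'$ includes none of these subsets. So at each position every letter of $x$ equals every letter of $x'$. Hence $x$ and $x'$ have exactly one letter at each position, and spell the same word. In particular $|\cn{Word}^1|\leq64^N$.

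In the same way, the third and sixth lines give, for each $\gamma$, some $x''\in\cn{Word}^1$ whose letter at each $a\neq0$ is the letter of $x$ at $a+1\bmod N$. By the fourth line, its letter at $0$ is $\gamma$. Every word of length $N$ is reached from $w$ in $N$ such steps. \qed
\end{proof}

In the intended interpretation, $\cn{Word}^s$ consists of all words on tape $s$, and $\cn{First}$ consists of the elements $z^1_{0,\gamma}$. The concept $\cn{Bad}_j$ consists of the sets $\{z^1_{a,\gamma},z^2_{a+j\bmod N,\delta}\}$ with $\gamma\neq\delta$, where $a\neq0$ if $j=1$. The last two lines are witnessed by unions of two words. Taking $U'=A_1$ and $W'=\cn{Word}^1$ completes the stage.

\begin{theorem}\label{thm:lower}
Consistency is Tower-hard for $\mathcal{ALCIF}$ with meta-modelling axioms and with existential and universal restrictions on $\rin$, $\rsub$ and their inverses.
\end{theorem}
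\begin{proof}
Consider a set of tiles with horizontal and vertical compatibility relations $\cn{Hor}$ and $\cn{Ver}$, a distinguished tile, and $m\geq1$ in unary. The question is whether the torus of side $\exp_m(1)$ has a tiling that uses the distinguished tile. This is Tower-hard by the standard simulation of Turing machines~\cite[Section 6.1]{BGG97}.

Start with $|U|=1$ and $|W|=64$, where $W$ is a union of $64$ disjoint one-element concepts, and compose $m$ stages. By Lemma~\ref{lem:words}, the last stage has $N=\exp_m(1)$. In that stage add a second copy of the numbering axioms, with the indices $1$ and $3$ exchanged. It gives bijections $D',S'\subseteq A_3\times A_2$ such that $D'^{-1}\circ S'$ is a single cycle on $A_3$. Give each pair in $A_{12}$, $A_{13}$ and $A_{23}$ exactly one tile $\tau$. Assert that some pair in $A_{13}$ has the distinguished tile, and require
\[
\begin{array}{l@{\qquad}l}
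D(a,b)\rightarrow\tau(b,c)=\tau(a,c),&S(a,b)\rightarrow(\tau(a,c),\tau(b,c))\in\cn{Hor},\\[2pt]
D'(c,b)\rightarrow\tau(a,b)=\tau(a,c),&S'(c,b)\rightarrow(\tau(a,c),\tau(a,b))\in\cn{Ver}.
\end{array}
\]
In any model, $\tau$ on $A_1\times A_3$ is a tiling of the torus formed by the two cycles. Conversely, a tiling extends the intended interpretation to a model. The knowledge base has polynomial size. \qed
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} give our main result.

\begin{corollary}[Complexity of $\SM$]
Under the set semantics, consistency of a knowledge base in $\SM$ is Tower-complete.
\end{corollary}

\section{Two Undecidable Extensions}

The syntax of $\SM$ keeps built-in roles out of number restrictions and role axioms. Neither restriction can simply be removed.

\begin{theorem}\label{thm:counting}
If qualified number restrictions with bound $1$ are allowed on $\rin$ and $\rhas$, then consistency and intensional consistency are undecidable.
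\end{theorem}
\begin{proof}
We reduce the tiling problem for $\mathbb{N}\times\mathbb{N}$~\cite{BGG97}. Take pairwise disjoint concepts $X_0,X_1,Y_0,Y_1$, with $X=X_0\sqcup X_1$ and $Y=Y_0\sqcup Y_1$. Assert that a concept $\cn{Cell}$ is non-empty and is partitioned into concepts $T_d$, one for each tile $d$. Add the following axioms, and their counterparts for $Y$ and $\cn{Ver}$ with fresh names in place of $E_i$.
\[
\begin{array}{l}
\cn{Cell}\sqsubseteq\Pow(X\sqcup Y)\sqcap({=}1\,\rhas.X)\sqcap({=}1\,\rhas.Y),\qquad T_d\sqsubseteq\forall\rsub.(\cn{Cell}\rightarrow T_d),\\[2pt]
X_i\sqsubseteq({=}1\,\rin.E_i),\qquad E_i\sqsubseteq\exists\rhas.X_i\sqcap({=}1\,\rhas.X_{1-i}),\\[2pt]
T_d\sqcap\exists\rhas.X_i\sqsubseteq\exists\rsub.\bigl(({\leq}1\,\rhas.X_0)\sqcap({\leq}1\,\rhas.X_1)\sqcap({\leq}1\,\rhas.Y)\\[2pt]
\hspace{32mm}{}\sqcap\exists\rsup.E_i\sqcap\exists\rsup.(\exists\rhas.X_{1-i}\sqcap\bigsqcup_{(d,d')\in\cn{Hor}}T_{d'})\bigr).
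\end{array}
\]
Consider an intensional model. For $a\in X_i$, let $s(a)$ be the $X_{1-i}$-member of the unique $E_i$-class containing $a$. Cells with the same members have the same tile. Take a cell with members $a\in X_i$ and $b\in Y$. The class given by the last axiom has $a$ as its only $X_i$-member. So it includes the $E_i$-class of $a$, and $s(a)$ is its only $X_{1-i}$-member. It therefore includes a cell with members $s(a),b$ and a horizontally compatible tile. The vertical direction is symmetric, and iterating gives a tiling.

Conversely, a tiling gives a model whose basic objects are two copies of $\mathbb{N}$, split by parity, and whose classes are the sets of at most three basic objects. The $E_i$-classes are the sets $\{a,a+1\}$ with $a\in X_i$. \qed
\end{proof}

\begin{theorem}\label{thm:subroles}
If axioms $R\sqsubseteq\rsub$ are allowed for ordinary simple roles $R$, then consistency under the set semantics is undecidable, without number restrictions on built-in roles.
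\end{theorem}
\begin{proof}
Let $(u_1,v_1),\dots,(u_m,v_m)$ be an instance of Post's correspondence problem with non-empty words. Write $\bar v$ for a barred copy of $v$. The instance has a solution exactly when the regular language $(u_1\bar v_1+\dots+u_m\bar v_m)^+$ contains a word whose unbarred and barred subwords agree.

The axiom $F\sqsubseteq\Pow(F)$ makes $F$ finite: by induction it has finitely many elements of each rank, and ranks are bounded. So $|G|\leq|F|$ makes $G$ finite. We declare a concept $C\sqsubseteq\Pow(G)$ to be a \emph{chain} as follows. Take a fresh functional subrole of $\rsub$ from $C$ to $C$ that alternates a fresh concept, and require each element of $C$, except one named element, to have a predecessor. The role leads to strictly larger sets and $C$ is finite. So $C$ is linearly ordered by inclusion, and the role is its successor relation.

Take chains $X$ and $U$. Label $X$ with letters and with an accepting run of an automaton for the above language. Let $P_1,P_2\subseteq X$ be the unbarred and the barred positions. For $s\in\{1,2\}$ take $Z_s\sqsubseteq G$, chains $\cn{Low}_s$ and $\cn{Up}_s$, and axioms
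\[
\begin{array}{c}
\cn{Low}_s\sqsubseteq\Pow(Z_s)\sqcap\exists\rhas.Z_s,\qquad\cn{Up}_s\sqsubseteq\exists\rsup.\{o_s\}\sqcap\exists\rhas.Z_s,\\[2pt]
o_s\eqm O_s,\qquad O_s\equiv G\sqcap\neg Z_s,\qquad|Z_s|=|\cn{Low}_s|=|\cn{Up}_s|.
\end{array}
\]
In both chains the intersections with $Z_s$ are non-empty and strictly increasing. So the $j$-th element of either chain has exactly $j$ members in $Z_s$.

For $C\in\{P_s,U\}$, postulate bijections $f:\cn{Low}_s\to C$ and $f':C\to\cn{Up}_s$ that are subroles of $\rsub$. Then $f'\circ f$ induces a permutation of indices that never decreases an index, so it is the identity. Hence $f$ maps the $j$-th element to a class with exactly $j$ members in $Z_s$. Since $C$ is linearly ordered by inclusion, $f$ is an order isomorphism. Label $\cn{Low}_1$, $\cn{Low}_2$ and $U$ with letters, using separate concept names for each chain. Require the four maps $f$ to preserve letters, ignoring bars. In any model the two subwords then agree.

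Conversely, take a word whose two subwords agree and have length $k$. Let $Z_1,Z_2$ be disjoint lists of $k$ basic objects, with union $G$, and let $Z_s[j]$ be the set of the first $j$ objects of $Z_s$. Let the $j$-th elements of $\cn{Low}_s$, $\cn{Up}_s$ and $U$ be $Z_s[j]$, $Z_s[j]\cup Z_{3-s}$ and $Z_1[j]\cup Z_2[j]$ respectively. A position that ends a prefix with $p$ unbarred and $q$ barred letters is represented by $Z_1[p]\cup Z_2[q]$. With the first $2k$ von Neumann ordinals as $F$, this gives a model. \qed
\end{proof}

\section{Related Work}

Our semantics is that of Motz, Rohrer and Severi~\cite{MRS15}, and Lemma~\ref{lem:collapse} is the Mostowski collapse used in their completeness proof and in~\cite{MaRS15}. Their algorithms enforce extensionality and well-foundedness on the finitely many named classes. Here these conditions must be enforced on an unbounded, possibly infinite, family of unnamed classes.

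Glimm, Rudolph and V\"olker~\cite{GRV10} encode instance and subclass roles in OWL 2 for the named classes of an ontology. De Giacomo, Lenzerini and Rosati~\cite{DLR11} allow instantiation and subsumption in assertions and queries under a HiLog-style semantics. The closest work on the language side is that of Kubincov\'a, K\v{l}uka and Homola~\cite{KKH16}, which is part of a programme towards a higher-order OWL~\cite{HKHSV20}. Their instantiation role can be used freely, and they also treat meta-modelling of roles. Theorems~\ref{thm:intensional} and~\ref{thm:counting} show that, in the intensional setting, a subclass role defined by inclusion is compatible with quantifying over instantiation but not with counting it. Giordano and Policriti~\cite{GP19} add a constructor like our $\Pow$ to $\mathcal{ALC}$. They assume neither extensionality nor well-foundedness, and obtain an ExpTime bound.

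Several ingredients of our proofs are classical. Keeping the elements of rare types, and placing witnesses in separate copies, goes back to small model constructions for two-variable logic~\cite{GKV97}. Expressing three-variable conditions by projections of triples is the idea behind cylindric algebras, and the shift register is a walk in a de Bruijn graph. The chains of Theorem~\ref{thm:subroles} adapt an observation of Charatonik and Witkowski~\cite[Lemma 3.1]{CW16}. To our knowledge, the coding of classes, the use of grades and loops to restore well-foundedness, and the forcing of full power sets by counting are new.

\section{Conclusions and Future Work}

Instance, subclass and disjointness roles can be added to $\SROIQ$ with their exact set-theoretic meaning, provided that they are used only in existential restrictions, universal restrictions and assertions. Consistency is then Tower-complete, whereas it is elementary under the intensional semantics. The intended models of the lower bound contain only basic objects and sets of basic objects, so fixing the number of levels in advance would not remove this cost.

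The lower bound relies on functional inverse roles. We leave open the exact complexity of the fragments without them, and that of the intensional problem. It would also be interesting to treat the vocabulary for roles, such as \texttt{rdfs:subPropertyOf}, in the same way.

\end{document}
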